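# Two-Point Search and the Stability of Pocock–Simon Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimization, introduced by Taves and by Pocock and Simon in 1974–75, is a standard way to balance prognostic factors between the two arms of a clinical trial. Its imbalances are known to stay bounded in probability when the procedure minimizes their squares. For the range, or absolute difference, which is the other standard choice, the question has remained open. We settle it by treating minimization as stochastic two-point search with a fixed step. The range rule is stable for two factors, and for any number of independent factors. For three dependent factors it can fail, even with equal weights and independent, identically distributed patients. With positive probability the imbalances then grow linearly, which is worse than simple randomization. More generally, a convex imbalance measure that satisfies relaxed smoothness is stable for every design if and only if its slope is unbounded. Finally, a coin whose bias is proportional to the two-point difference makes the range rule stable for every design, with a bound that does not depend on the covariate distribution.

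## 1 Introduction

Patients enter a clinical trial one at a time, and each must be assigned to an arm on arrival. The arms should be comparable within every level of factors such as age group, site and disease stage. Minimization [Taves, 1974; Pocock and Simon, 1975] computes the total imbalance that each assignment would produce, and then tosses a coin biased towards the smaller total.

The procedure depends on how imbalance is measured. With two arms, the *variance* measure adds the squared differences between the arm counts at each level. The *range* measure adds their absolute values. Both appear in the original paper of Pocock and Simon.

The lack of theory for minimization was a long-standing concern [Rosenberger and Sverdlov, 2008; Hu and Hu, 2012]. It is now known that the marginal and overall imbalances are bounded in probability [Ma et al., 2015; Hu and Zhang, 2020], and inference after minimization builds on this fact. Those theorems concern the variance measure, for which the comparison of the two assignments is linear in the imbalances. To our knowledge, it was not known whether the range rule always keeps imbalances bounded, or even sublinear.

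We approach this question from zeroth-order optimization. The stochastic three-point method (STP) of Bergou et al. [2020] draws a direction $\mathbf s$ and may decline to move. Pang and Zhou [2024] remove that option and obtain stochastic two-point search (S2P):

$$
\begin{aligned}
\text{STP: }&\ \mathbf x_{n+1}=\arg\min\{f(\mathbf x_n+\alpha\mathbf s_n),\ f(\mathbf x_n-\alpha\mathbf s_n),\ f(\mathbf x_n)\},\\
\text{S2P: }&\ \mathbf x_{n+1}=\arg\min\{f(\mathbf x_n+\alpha\mathbf s_n),\ f(\mathbf x_n-\alpha\mathbf s_n)\}.
\end{aligned}
$$

Their key observation is that a forced move still makes progress. Choosing the sign gains a fixed fraction of the gradient norm on average. Under the relaxed smoothness of Zhang et al. [2020], this gain pays for the curvature.

A trial cannot decline to assign a patient, so minimization is S2P with a noisy comparison. The direction is the patient's covariate profile, and the step is exactly one patient. Since the step cannot shrink, the gain must come from a large gradient. We show that this is the exact dividing line, and that the range lies on the wrong side of it. Our contributions are as follows.

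- Among convex measures with relaxed smoothness, those that are stable for all designs are precisely those with unbounded slope (Theorem 3.6). For $|t|^q$ with $q\ge1$, this means $q>1$.
- The range rule is stable for at most two factors and for independent factors (Theorem 3.8). For every coin bias, it can diverge linearly with three equally weighted factors, and also with binary factors alone (Theorem 3.9).
- The dynamic step size of S2P suggests a variant of the range rule that is always stable (Theorem 3.12).

## 2 Related work

Efron [1971] analyzed the biased coin without covariates. Hu and Hu [2012] proved positive recurrence for quadratic criteria that put enough weight on individual strata. Ma et al. [2015] and Hu and Zhang [2020] covered the purely marginal variance rule, and these are the closest earlier results. Baldi Antognini and Zagoraiou [2015] proved convergence of its allocation proportions. Extensions to several arms [Hu et al., 2023] and to general features [Ma et al., 2024] also use quadratic criteria.

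In vector balancing, Bansal and Spencer [2020] analyze a majority strategy for vectors with independent random signs. It resembles the equal-weight range rule with independent binary factors. Czerwiński et al. [2026] show that the Euclidean greedy rule stays bounded on every sequence drawn from a finite set.

Natural myopic policies can be unstable in queueing networks [Rybko and Stolyar, 1992; McKeown et al., 1999], and taking signs can reverse a mean gradient [Karimireddy et al., 2019]. Our counterexamples exploit a similar reversal. They use two standard tools, induced chains [Fayolle et al., 1995] and perturbed test functions [Kushner, 1984].

## 3 Minimization as Two-Point Search

There are $m$ factors, given as disjoint finite sets $F_1,\dots,F_m$ of *levels*, with $N$ levels in total. Factor $j$ has weight $w_j>0$. We put $w_v=w_j$ for $v\in F_j$ and $\bar w=\sum_jw_j$. A *stratum* contains one level of each factor, and we identify it with its indicator vector $\mathbf s\in\{0,1\}^N$.

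The imbalance $x_v$ is the number of patients with level $v$ in the first arm minus the number in the second. The vector $\mathbf x$ lies in the lattice $\mathcal X$ generated by the strata. The overall imbalance $D(\mathbf x)=\sum_{v\in F_j}x_v$ does not depend on $j$. We write $\sigma_v=\operatorname{sgn}x_v$, with $\operatorname{sgn}0=0$.

An *imbalance measure* is an even convex function $g:\mathbb Z\to\mathbb R$ with $g(1)>g(0)=0$. Its *slope* $\varphi(t)=\frac12(g(t+1)-g(t-1))$ is odd and nondecreasing. The objective, its discrete gradient and the *score* of a stratum are

$$
f(\mathbf x)=\sum_vw_vg(x_v),\qquad \nabla f(\mathbf x)_v=w_v\varphi(x_v),\qquad
\gamma_{\mathbf s}(\mathbf x)=\frac{f(\mathbf x+\mathbf s)-f(\mathbf x-\mathbf s)}2=\langle\nabla f(\mathbf x),\mathbf s\rangle .
$$

The range measure is $g(t)=|t|$, with slope $\varphi=\operatorname{sgn}$.

**Definition 3.1.** A **design** consists of factors, weights, and a law $\mu$ on strata whose smallest mass $\mu_{\min}$ is positive.

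**Definition 3.2.** A design is **stable** if the chain $\mathbf x_n$ of Algorithm 1 is positive recurrent. It is **divergent** if, with positive probability, $\mathbf x_n/n$ converges to a vector $\mathbf u$ that has $D(\mathbf u)>0$ and a negative coordinate.

**Assumption 3.3 (Relaxed smoothness).** For every $L_1>0$ there is an $L_0$ such that
$$g(t+1)-2g(t)+g(t-1)\le L_0+L_1|\varphi(t)|\qquad\text{for all }t\in\mathbb Z.$$

The assumption holds for $|t|^q$ with $q\ge1$, and for every measure with bounded slope.

### 3.1 The procedure

Fix $p\in(\frac12,1)$ and put $\delta=2p-1$.

> **Algorithm 1: Pocock–Simon minimization.** Start from $\mathbf x_0=\mathbf 0$. For $n=0,1,\dots$:
> 1. Draw the next patient's stratum $\mathbf s_n\sim\mu$, independently of the past.
> 2. Draw $\xi_n\in\{-1,1\}$ with mean $-\delta\operatorname{sgn}\gamma_{\mathbf s_n}(\mathbf x_n)$.
> 3. Set $\mathbf x_{n+1}=\mathbf x_n+\xi_n\mathbf s_n$.

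The better of the two points is chosen with probability $p$, and ties are broken fairly. The chain is irreducible on $\mathcal X$. In a stable design, $\mathbf x_n$ is bounded in probability. In a divergent design the chain is transient, so $\|\mathbf x_n\|\to\infty$ almost surely, and $\mathbb E|D(\mathbf x_n)|=\Omega(n)$. Simple randomization gives $O(\sqrt n)$.

### 3.2 Minimization under relaxed smoothness

We follow the two steps of the S2P analysis. Lemma 3.4 replaces the Khintchine inequality, which is unavailable because the strata need not span $\mathbb R^N$. Lemma 3.5 weighs the resulting gain against the curvature.

**Lemma 3.4.** For all $\mathbf x\in\mathcal X$, $\ \mathbb E_{\mathbf s\sim\mu}|\langle\nabla f(\mathbf x),\mathbf s\rangle|\ge\frac12\mu_{\min}\|\nabla f(\mathbf x)\|_\infty$.

**Lemma 3.5 (One-step progress).** Under Assumption 3.3,
$$\mathbb E[f(\mathbf x_{n+1})-f(\mathbf x_n)\mid\mathbf x_n]\le-\tfrac12(\delta\mu_{\min}-mL_1)\|\nabla f(\mathbf x_n)\|_\infty+\tfrac12\bar wL_0 .$$

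**Theorem 3.6 (Characterization).** Let $g$ satisfy Assumption 3.3. If $\varphi$ is unbounded, every design is stable. If $\varphi$ is bounded, some design is divergent.

Appendix B proves these three statements.

**Remark 3.7 (The cost of a forced move).** A three-point rule never increases $f$. A two-point rule must push a balanced level off zero, and a factor of tiny weight can decide the direction. The counterexample creates many small imbalances of the same sign in this way, at almost no cost. Together they outvote a large imbalance of the opposite sign and enlarge it.

### 3.3 Minimization under the range measure

The counterexample of Theorem 3.6 uses many factors and very unequal weights. For the range measure we determine the smallest number of factors that permits divergence, and we show that equal weights do not prevent it.

**Theorem 3.8 (Stability).** Let $g(t)=|t|$, with arbitrary weights. A design is stable if $m\le2$, or if the factors are independent under $\mu$.

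**Theorem 3.9 (Divergence).** Let $g(t)=|t|$, with all weights equal. For every $p\in(\frac12,1)$ there exist

1. a divergent design with three factors, and
2. a divergent design in which every factor has two levels.

In both cases the design remains divergent under all sufficiently small changes of $\mu$.

The proofs are in Appendices C and D. Table 1 collects the results.

| Measure | Designs | Behavior |
|---|---|---|
| Variance | all | stable (previously known) |
| Relaxed smooth, unbounded slope | all | stable |
| Any bounded slope | suitable weights and $\mu$ | divergent |
| Range | at most two factors, or independent factors | stable |
| Range | three factors, equal weights, suitable $\mu$ | divergent |
| Range | binary factors, equal weights, suitable $\mu$ | divergent |

*Table 1: Long-run behavior of Algorithm 1.*

**Remark 3.10 (A five-patient cycle).** Let each of three equally weighted factors have levels $a_j,b_j,z_j$, with $a_j$ and $b_j$ balanced. Patients $(a_1,a_2,a_3)$ and $(b_1,b_2,b_3)$ produce ties. Suppose both receive $-1$. The rule then prefers $+1$ for each of $(z_1,a_2,a_3)$, $(a_1,z_2,b_3)$ and $(b_1,b_2,z_3)$. Afterwards $a_j$ and $b_j$ are balanced again, and every $z_j$ has gained one unit, however large it was. Long repetitions of this sequence are exponentially unlikely. Theorem 3.9 shows that independent arrivals can nevertheless sustain such growth.

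**Remark 3.11 (Inconsistency).** On the event of Definition 3.2, let $v$ be a level with $u_v<0$ and prevalence $\mu_v$. Its limiting prevalences in the two arms differ by $2(u_v-\mu_vD(\mathbf u))/(1-D(\mathbf u)^2)<0$. Suppose the outcome is the indicator of $v$, so that treatment has no effect. The difference in arm means then tends to a nonzero limit with positive probability.

### 3.4 A variant of the range rule

Pang and Zhou also use a step size proportional to the magnitude of the two-point difference, which makes the update linear in that difference. A trial cannot scale the step, but it can scale the bias of the coin. Pocock and Simon already allowed probabilities that depend on the imbalance totals, and Alweiss et al. [2021] use a linear coin for Euclidean balancing.

> **Algorithm 2: Proportional range rule.** Run Algorithm 1 with $g(t)=|t|$, but give $\xi_n$ the mean $-\delta\,\gamma_{\mathbf s_n}(\mathbf x_n)/\bar w$.

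All assignment probabilities remain in $[1-p,p]$.

**Theorem 3.12.** Let $d=N-m+1$. For every design, the chain of Algorithm 2 is positive recurrent, and for every $n\ge1$,
$$\frac1n\sum_{k<n}\mathbb E\sum_vw_v|x_{k,v}|\le\frac{\bar w\,d}{2\delta}.$$

The proof is in Appendix C.3.

## 4 Conclusion

Minimization is a two-point search whose step cannot be reduced. Under relaxed smoothness, it balances every design exactly when the slope of its measure is unbounded. The range rule fails this test, and three factors suffice to make it diverge. Independence of the factors, a superlinear power as the measure, or a proportional coin each restores stability.

**Future work.** We have not treated trials with more than two arms, or measures of exponential growth, which violate Assumption 3.3.

**Limitation.** The counterexamples use strata of very different frequencies. We do not bound the number of levels in Theorem 3.9, and the speed and probability of divergence may be very small. The results rule out a general guarantee, but they do not show that failure is likely in a trial of realistic size. We report no experiments.

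## A Technical lemmas

The *drift* of a function is its expected one-step change. Constants $c,C>0$ may depend on the design and on $p$.

We use Foster's criterion in the following form [Fayolle et al., 1995, Section 2.2]. Consider an irreducible countable chain in which each state has finitely many successors. It is positive recurrent if there are $W\ge0$ and a bounded integer function $k(\mathbf x)\ge1$ with $\mathbb E_{\mathbf x}W(\mathbf x_{k(\mathbf x)})\le W(\mathbf x)-1$ outside a finite set.

**Lemma A.1.** Let $W\ge0$ have drift at most $C-G$, where $G\ge0$. Suppose that outside a finite set there is a bounded integer $k=k(\mathbf x)\ge0$ with $\mathbb E_{\mathbf x}G(\mathbf x_k)\ge C(k+1)+1$. Then the chain is positive recurrent.

*Proof.* The expected change of $W$ over $k+1$ steps is at most $-1$. ∎

For the rest of this appendix, $\varphi$ is bounded and scaled so that $\sup\varphi=1$.

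A **network** divides the levels into *free* and *pinned* ones. It gives each pinned level $z$ a sign $e_z=\pm1$, and each stratum a rate $\lambda_{\mathbf s}\ge0$. Its *frozen chain* runs in continuous time on the integer vectors indexed by the free levels. Strata arrive at their rates and are assigned as in Algorithm 1, with $\varphi(x_z)$ replaced by $e_z$ in every score. We write $\mathcal A$ for the generator.

Given a stationary law $\pi$ of the frozen chain, define the *flow* of a stratum and the *velocity* of a level by
$$J_{\mathbf s}=-\delta\lambda_{\mathbf s}\,\pi(\operatorname{sgn}\gamma_{\mathbf s}),\qquad \operatorname{vel}(v)=\sum_{\mathbf s\ni v}J_{\mathbf s}.$$
The *total flow* is $\sum_{\mathbf s}J_{\mathbf s}$. The *outward velocity* of a pinned level $z$ is $e_z\operatorname{vel}(z)$.

A network is **tame** if some Lipschitz function $V\ge c\|\mathbf x\|$ satisfies $\mathcal AV\le-c$ outside a finite set. The *union* of networks with the same pinned levels and disjoint free levels is formed by adding their rates.

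**Lemma A.2.** For tame networks the following hold.

(a) For any $\eta,R>0$, one can choose $V$ so that $\mathcal AV\le\eta$ everywhere and $\mathcal AV\le-R$ outside a finite set.

(b) The frozen chain almost surely enters a positive recurrent class. Its time-averaged laws are tight, and their limit points are stationary. The stationary laws form a compact set with bounded first moments. Under each of them, free levels have zero velocity.

(c) Small changes of the rates, including zero rates, preserve tameness. As the change tends to zero, the stationary laws are tight, and their limit points are stationary for the original network.

(d) A union of tame networks is tame. Its stationary laws are mixtures of products of stationary laws of the parts.

*Proof.* Scale $V$ so that $\mathcal AV\le-1$ outside a finite set. Jumps and rates are bounded, so $\mathcal AV^2\le C-2V$. By concavity,
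$$\mathcal A\sqrt{K+V^2}\le\frac{C-2V}{2\sqrt{K+V^2}}.$$
Thus $2R\sqrt{K+V^2}$ satisfies (a) for large $K$.

The drift of $V$ gives finite mean return times to a finite set, so the chain enters a positive recurrent class. Dynkin's formula for $V^2$ bounds the time average of $\mathbb EV$ over $[0,t]$ by $C/2+V(\mathbf x)^2/(2t)$. This gives tightness and, by the ergodic theorem, $\pi(V)\le C/2$ for every stationary $\pi$. Stationarity means that $\pi(\mathcal AF)=0$ for all bounded $F$, and this condition passes to limits. It extends to Lipschitz $F$ because first moments are finite. Taking $F=x_v$ completes (b).

Since $V$ is Lipschitz, a small change of rates leaves $\mathcal AV\le-\frac12$ outside the same finite set. The bounds above therefore hold uniformly, which gives (c).

For (d), add the functions supplied by (a). The parts evolve independently, and in continuous time a product of irreducible classes is irreducible. ∎

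**Lemma A.3 (Escape).** Consider a tame network with a negative pinned level. Suppose that:

- under every stationary law, the total flow and all outward velocities are positive;
- for some integer $M_0$, the true and frozen scores of every stratum have the same sign whenever $e_zx_z\ge M_0$ for all pinned $z$.

Then every $\mu$ of full support that is close enough to the normalized rates gives a divergent design.

*Proof.* By Lemma A.2(c), the hypotheses also hold for the network with rates $\mu$. A velocity vector lies in the span of the strata and vanishes on the free levels. These conditions define a rational subspace. Hence some $\mathbf x^\circ\in\mathcal X$ vanishes on the free levels and has $e_zx^\circ_z\ge1$ for all pinned $z$.

Start the frozen chain at $\mathbf 0$ and record the increments $\xi\mathbf s$ on all levels. By the ergodic theorem and the strong law for bounded martingale differences, their average converges almost surely to the velocity vector of a stationary law. So there is an integer $M$ such that, with probability at least $\frac12$, no pinned level is ever displaced inward by more than $M$.

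By irreducibility, Algorithm 1 visits $(M+M_0)\mathbf x^\circ$ with positive probability. From that time, drive it with the same patients and coins as the frozen chain. On the event above, the two make identical assignments forever. ∎

## B Analysis under relaxed smoothness

### B.1 Progress and stability

*Proof of Lemma 3.4.* Write $\boldsymbol\psi=\nabla f(\mathbf x)$ and $\gamma^*=\max_{\mathbf s}|\gamma_{\mathbf s}|$. By symmetry assume $D\ge0$. Then the largest entry of $\boldsymbol\psi$ in each factor is nonnegative. The stratum formed by these entries has score at least $\max_v\psi_v$, so $\max_v\psi_v\le\gamma^*$. Substituting any level $v$ into this stratum lowers the score by at least $-\psi_v$, so $-\psi_v\le2\gamma^*$. Finally, $\mathbb E|\gamma_{\mathbf s}|\ge\mu_{\min}\gamma^*$. ∎

*Proof of Lemma 3.5.* For $\xi=\pm1$,
$$f(\mathbf x+\xi\mathbf s)-f(\mathbf x)=\xi\gamma_{\mathbf s}+\tfrac12\sum_{v\in\mathbf s}w_v\big(g(x_v+1)-2g(x_v)+g(x_v-1)\big).$$
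The first term has mean $-\delta\,\mathbb E|\gamma_{\mathbf s}|$. The second is at most $\frac12(\bar wL_0+mL_1\|\nabla f\|_\infty)$. Apply Lemma 3.4. ∎

*Proof of Theorem 3.6 for unbounded slope.* Take $L_1<\delta\mu_{\min}/m$. Since $\|\nabla f(\mathbf x)\|_\infty\to\infty$ as $\|\mathbf x\|\to\infty$, Foster's criterion applies to $f$. ∎

### B.2 Divergence for bounded slope

*Proof of Theorem 3.6 for bounded slope.* Scale $g$ so that $\sup\varphi=1$. Consider the walk on $\mathbb Z$ that steps down with probability $p$ from states $\ge1$, and up with probability $p$ from states $\le0$. Let $Y$ have its stationary law. Since $Y$ and $1-Y$ have the same law,
$$\mathbb E\varphi(Y)=\tfrac12\mathbb E[\varphi(Y)-\varphi(Y-1)]>0 .$$
By the law of large numbers, there is an odd $r\ge3$ such that independent copies of $Y$ satisfy
$$\mathbb P\big(\varphi(Y_1)+\dots+\varphi(Y_{r-1})>2\big)>\tfrac12.\tag{1}$$

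Take $r$ *heavy* factors of weight $1$ and $r$ *light* factors of weight $\tau<\varphi(1)/r$. Every factor has a positive and a negative pinned level. Heavy factor $j$ also has a free level $y_j$.

The heavy part of any frozen score lies in a fixed countable compact set, and the light part is an odd multiple of $\tau$. Choosing $\tau$ outside a countable set therefore keeps all frozen scores bounded away from zero. This gives the second hypothesis of Lemma A.3.

We use two kinds of arrivals. In each, all unspecified choices are uniformly random.

- **Holding**, at rate $1$ for each $j$. The stratum contains $y_j$. Its other heavy levels are pinned, with signs summing to $0$. Its light signs sum to $-1$.
- **Harvest**, at total rate $\varepsilon$. One heavy factor takes its negative pinned level, and the others take their free levels. All light signs are negative.

A holding score equals $\varphi(x_{y_j})-\tau$. So for $\varepsilon=0$ the free levels are independent copies of the walk above, and the network is tame. A harvest score is a sum of $r-1$ values $\varphi(x_{y_j})$, minus $1+r\tau<2$. By (1) and Lemma A.2(c), for small $\varepsilon>0$ the harvest flows sum to a negative number $-\Phi$. Free velocities vanish, so the holding flows sum to $(r-1)\Phi$.

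The outward velocities of the heavy pinned levels therefore sum to $\Phi$. Those of the light levels sum to $r\Phi-(r-1)\Phi=\Phi$.

Now take the union with the mirror image of this network, in which all signs are reversed and the free levels are new. The frozen chain is irreducible, so its stationary law is unique. By symmetry, every pinned level has outward velocity $\Phi/r$, and the total flow is zero.

Finally, add at a small rate the stratum whose levels are all pinned and negative. This does not change the frozen chain. It makes the total flow positive and keeps all outward velocities positive. Lemma A.3 applies. ∎

## C Stability under the range measure

Write $\mathbf x^{(j)}$ for the restriction of $\mathbf x$ to $F_j$, and $\mu_v$ for the prevalence of level $v$. Sections C.1 and C.2 prove Theorem 3.8. The case $m=1$ is included in C.1.

### C.1 Independent factors

Order the factors so that $w_1\ge\dots\ge w_m$. Let $h_j(e)=\mathbb E\operatorname{sgn}(w_je+S_j)$, where $S_j$ is the contribution of the other factors to the score of a random stratum. The function $h_j$ is nondecreasing.

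Put $Q=\sum_v(x_v-\mu_vD)^2/\mu_v$. One step changes $Q$ by $2\xi\sum_{v\in\mathbf s}(x_v/\mu_v-D)+O(1)$. By independence, its drift is at most $C-2\delta\sum_j\Gamma_j$, where
$$\Gamma_j=\sum_{\{v,v'\}\subset F_j}\mu_v\mu_{v'}\Big(\frac{x_v}{\mu_v}-\frac{x_{v'}}{\mu_{v'}}\Big)\big(h_j(\sigma_v)-h_j(\sigma_{v'})\big).$$
Every term is nonnegative. Moreover, if replacing $v\in F_j$ by $v'\in F_j$ in some stratum changes $\operatorname{sgn}\gamma_{\mathbf s}$, then
$$\Gamma_j\ge\mu_{\min}^2(|x_v|+|x_{v'}|).\tag{2}$$

Suppose $D>0$. If all scores are positive, the drift of $D^2$ is $1-2\delta D$. Otherwise it is at most $1+2D$. In that case, start from the stratum of the largest imbalances, each of which is at least $D/N$. Change one factor at a time until a given stratum with nonpositive score is reached. At the first change of sign, (2) gives $\Gamma_j\ge\mu_{\min}^2D/N$. The case $D<0$ is symmetric.

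With $\varepsilon=\delta\mu_{\min}^2/(4N)$, the function $W=Q+\varepsilon D^2$ therefore has drift at most $C-G$, where
$$G=2\varepsilon\delta|D|+\delta\sum_j\Gamma_j .$$

We choose thresholds $R_0,\dots,R_m$ in turn. Take $R_0$ so that $|D|>R_0$ implies $G\ge C+1$. Next suppose that $|D|\le R_0$, that $\|\mathbf x^{(i)}\|_\infty\le R_i$ for $i<j$, and that $\|\mathbf x^{(j)}\|_\infty>R_j$. Some sequence of at most $k_j$ arrivals and assignments, of probability at least $c_j>0$, makes $D=0$ and $\mathbf x^{(i)}=\mathbf 0$ for all $i<j$. Here $k_j$ and $c_j$ do not depend on $R_j$.

If $R_j>k_j$, factor $j$ then has imbalances of both signs, one of size at least $R_j-k_j$. Each later factor has a nonnegative and a nonpositive imbalance. So $S_j$ passes from a value $\ge0$ to a value $\le0$ in steps of size at most $2w_j$, and it takes a value in $[-w_j,w_j]$. By (2), $\Gamma_j\ge\mu_{\min}^2(R_j-k_j)$.

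For large $R_j$, this gives the inequality required by Lemma A.1. Every state outside a finite set violates a first threshold, so the design is stable. ∎

### C.2 Two factors

Write a stratum as $(a,b)\in F_1\times F_2$.

**Equal weights.** The drift of $\|\mathbf x\|^2$ is $2-2\delta\,\mathbb E[(x_a+x_b)\operatorname{sgn}(\sigma_a+\sigma_b)]$. The bracket is $0$ if $\sigma_a\sigma_b=-1$, and $|x_a|+|x_b|$ otherwise.

By symmetry, let $x_a=\|\mathbf x\|_\infty>0$ for some $a\in F_1$. If some $x_b\ge0$, the stratum $(a,b)$ contributes at least $\|\mathbf x\|_\infty$. If not, then $D<0$, so some $a'\in F_1$ has $x_{a'}\le-\|\mathbf x\|_\infty/N$, and we use $(a',b)$. The drift is thus at most $2-2\delta\mu_{\min}\|\mathbf x\|_\infty/N$, and Foster's criterion applies.

**Unequal weights.** Let $w_1>w_2$, and put $r_b=x_b-\sum_a\mu(b\mid a)x_a$. The arrival $(a,b)$ changes $\|\mathbf r\|^2$ by
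$$2\xi\Big(r_b-\sum_{b'}\mu(b'\mid a)r_{b'}\Big)+O(1).$$
Condition on $a$. If $x_a\ne0$, then $\xi$ is independent of $b$, and the first term has mean zero. If $x_a=0$, its mean is
$$-2\delta\operatorname{Cov}(r_b,\sigma_b\mid a)\le-2\delta\operatorname{Cov}(x_b,\sigma_b\mid a)+C\|\mathbf x^{(1)}\|.$$
The drift of $\|\mathbf x^{(1)}\|^2$ is $1-2\delta\sum_a\mu_a|x_a|$. So for large $M$, the function $W=\|\mathbf r\|^2+M\|\mathbf x^{(1)}\|^2$ has drift at most $C-G$, where
$$G=\|\mathbf x^{(1)}\|+2\delta\sum_{a:\,x_a=0}\mu_a\operatorname{Cov}(x_b,\sigma_b\mid a)\ge0 .$$

If $\|\mathbf x^{(1)}\|\ge C+1$, take $k=0$ in Lemma A.1. Otherwise the chain reaches $\mathbf x^{(1)}=\mathbf 0$ in a bounded number of steps, with probability bounded below. There $D=0$, so $G\ge c\|\mathbf x^{(2)}\|$. Lemma A.1 again applies. ∎

### C.3 The proportional rule

*Proof of Theorem 3.12.* The matrix $\Sigma=\mathbb E\,\mathbf s\mathbf s^\top$ has rank $d$, and its range contains $\mathcal X$. Let $W=\mathbf x^\top\Sigma^\dagger\mathbf x$, where $\Sigma^\dagger$ is the pseudoinverse. Since $\mathbb E[\xi\mathbf s]=-\delta\Sigma\nabla f/\bar w$, the drift of $W$ equals
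$$-\frac{2\delta}{\bar w}\langle\mathbf x,\nabla f(\mathbf x)\rangle+\operatorname{tr}(\Sigma^\dagger\Sigma)=d-\frac{2\delta}{\bar w}f(\mathbf x).$$
Foster's criterion gives positive recurrence. Summing the drift from $W(\mathbf 0)=0$ gives the bound. ∎

## D Divergence under the range measure

All weights are now $1$, and the second hypothesis of Lemma A.3 holds with $M_0=1$. Until the last step there are three factors, with six pinned levels $z_j^\pm$.

We give each level a price so that the sum of price times imbalance is conserved. We then find one further stratum whose arrivals increase this sum on average. Free levels have zero velocity, so the increase accumulates in the pinned levels.

### D.1 Adding a slow level

Given a tame network, add a free level $y$ and $k$ strata, each consisting of $y$ and two old levels, and each of rate $\varepsilon/k$. Let $H_e(\mathbf x)$ be the average of $\operatorname{sgn}\gamma_{\mathbf s}$ over these strata when the old free levels are in state $\mathbf x$ and $\sigma_y=e$.

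**Lemma D.1.** Suppose $\pi(H_+)>0>\pi(H_-)$ for every stationary law $\pi$ of the old network. Then the new network is tame for small $\varepsilon$.

Moreover, any sequence of its stationary laws with $\varepsilon\to0$ has a subsequence along which the law of $(\sigma_y,\mathbf x)$ converges to $\nu_e\,\pi^e(\mathbf x)$. Here $\nu$ is a law on $\{-1,0,1\}$, each $\pi^e$ is stationary for the old network, and
$$2\delta\nu_+\pi^+(H_+)=\nu_0\big(1-\delta\pi^0(H_0)\big),\qquad-2\delta\nu_-\pi^-(H_-)=\nu_0\big(1+\delta\pi^0(H_0)\big).\tag{3}$$

*Proof.* Let $\mathcal A$ and $P_t$ be the old generator and semigroup. By compactness, there is $\eta>0$ with $\pi(eH_e)\ge3\eta$ for $e=\pm1$ and all stationary $\pi$. Using Lemma A.2(a), choose

- $V_1$ with $\mathcal AV_1\le\eta$ everywhere and $\mathcal AV_1\le-2$ outside a finite set $B_1$;
- $V_2$ with $\mathcal AV_2\le\delta\eta/2$ everywhere and $\mathcal AV_2\le-3$ outside a finite set $B_2$.

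By Lemma A.2(b), for large $T$ the averages $\bar H_e=T^{-1}\int_0^TP_t(eH_e)\,dt$, $e=\pm1$, are at least $2\eta$ on $B_1$. The bounded functions
$$u_e=-\frac1T\int_0^T(T-t)P_t(eH_e)\,dt$$
satisfy $\mathcal Au_e=eH_e-\bar H_e$. Hence $\mathcal A(u_e+V_1)\le eH_e-\eta$ everywhere. Put $u_0=0$ and
$$V'=|x_y|+\varepsilon\delta(u_{\sigma_y}+V_1)+\varepsilon V_2+C .$$

Apply the new generator to $V'$. If $|x_y|\ge2$ and $\sigma_y=e$, the term $|x_y|$ contributes $-\varepsilon\delta eH_e$, and the total is at most $-\varepsilon\delta\eta/2+O(\varepsilon^2)$. If $|x_y|\le1$ and $\mathbf x\notin B_2$, the total is at most $2\varepsilon-3\varepsilon+O(\varepsilon^2)$. The error terms are uniform in the state, so the new network is tame for small $\varepsilon$.

The moment bound in the proof of Lemma A.2 holds for $\mathbf x$ uniformly in small $\varepsilon$, which gives tightness. Apply stationarity to $F(\mathbf x)\mathbf 1\{\sigma_y=e\}$ with $F$ bounded. This gives $\mathbb E[\mathcal AF(\mathbf x)\mathbf 1\{\sigma_y=e\}]=O(\varepsilon)$, so the limit has the stated form. Stationarity applied to the positive and negative parts of $x_y$, divided by $\varepsilon$, gives (3). ∎

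### D.2 Priced networks

A network is **priced** if its levels carry real prices such that $z_j^\pm$ has price $\pm1$ and every stratum of positive rate has total price zero.

For a random variable $X\in\{-1,0,1\}$, write $X_+,X_0,X_-$ for its three probabilities. We call $X$ **available at price $\alpha$** if, for every $\eta>0$, some tame priced network has a level of price $\alpha$ whose sign has a law within $\eta$ of that of $X$ under every stationary law.

The constants $\pm1$ are available at prices $\pm1$, through the pinned levels. By permuting factors, the level can be placed in any factor. By reversing all signs, $-X$ is available at price $-\alpha$. Variables that appear together below are independent, and primes on repeated letters denote independent copies.

**Lemma D.2 (Gate).** Let $A$ and $B$ be available at prices $\alpha$ and $\beta$. Put $h(e)=\mathbb E\operatorname{sgn}(e+A+B)$, and suppose $h(1)>0>h(-1)$. Then the variable $Y$ determined by
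$$2\delta Y_+h(1)=Y_0(1-\delta h(0)),\qquad2\delta Y_-|h(-1)|=Y_0(1+\delta h(0))\tag{4}$$
is available at price $-\alpha-\beta$. It satisfies $Y_0>0$ and $\mathbb Eh(Y)=0$.

*Proof.* Together with $Y_++Y_0+Y_-=1$, the equations (4) form a nonsingular linear system, whose solution has $Y_0>0$. Subtracting them gives $\mathbb Eh(Y)=0$.

Take the union of networks that approximate $A$ and $B$ within $\eta$, in factors 1 and 2. Add a level of price $-\alpha-\beta$ in factor 3, and one stratum joining the three levels. By Lemma A.2(d), $\pi(H_e)=h(e)+O(\eta)$ for every stationary $\pi$ of the union. Choose $\eta$ small and then $\varepsilon$ small, and apply Lemma D.1. ∎

**Lemma D.3 (Half price).** Some $U$ with $U_0>0$ is available at price $\frac12$.

*Proof.* Consider the *triangle* network. It has free levels $y_1,y_2,y_3$ of price $\frac12$, and three strata of rate $1$:
$$(z_1^-,y_2,y_3),\qquad(y_1,z_2^-,y_3),\qquad(y_1,y_2,z_3^-).$$
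Write $x_i$ for the imbalance of $y_i$, and $t_i$ for the sign of the score of the stratum that omits $y_i$.

*The triangle is tame.* Let $q=\sum_i(x_i-\bar x)^2$, where $\bar x$ is the mean. Assume $x_1\ge x_2\ge x_3$, so that $t_1\le t_2\le t_3$. Then
$$\mathcal Aq=2+2\delta\sum_it_i(x_i-\bar x)\le2-\tfrac{2\delta}3(t_3-t_1)(x_1-x_3).$$
If $t_1\ne t_3$, then $x_1\ge0\ge x_3$, so $x_1-x_3\ge\|\mathbf x\|_\infty$. In that case $\mathcal A\sqrt{K+q}\le-c$ for large $\|\mathbf x\|$, with $c$ independent of $K$. In every state, $\mathcal A\sqrt{K+q}\le K^{-1/2}$.

For the states with $t_1=t_3$, we use
$$E=(\min_ix_i)^++\sum_ix_i^-+\frac8\delta\sqrt{K+\|\mathbf x^-\|^2},$$
where the superscripts denote positive and negative parts. Both strata through a negative level have negative score, so $\mathcal A\|\mathbf x^-\|^2\le6-4\delta\sum_ix_i^-$. The $t_i$ cannot all vanish, which leaves three cases.

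- All $x_i>0$. Then $\mathcal AE\le-2\delta$.
- $x_1>0>x_2$. Then $\mathcal AE\le-4\delta+24/(\delta\sqrt K)$.
- All $x_i\le0$. Then $\mathcal AE\le6-8$ for large $\|\mathbf x\|$.

The function $E$ is Lipschitz uniformly in $K$. Choose $\theta>0$ small and then $K$ large. The function $\sqrt{K+q}+\theta E$ proves tameness.

*Its stationary laws.* The parity of $x_1+x_2+x_3$ is conserved. Using only preferred assignments, we can raise all negative levels to zero and then lower positive pairs. This reaches a permutation of $(a,0,0)$ with $a\ge0$. For $a\ge2$ we continue by
$$(a,0,0)\to(a,1,1)\to(a-1,0,1)\to(a-2,0,0).$$
So every even state leads to $(0,0,0)$. Every odd state leads to $(1,1,1)$, and then to $(0,0,1)$. There is therefore exactly one stationary law for each parity, and each gives positive mass to $\{x_1=x_2=0\}$.

The three strata are linearly independent on the free levels, so all flows vanish. In particular $\mathbb Et_3=0$. Now $t_3=\operatorname{sgn}(\sigma_1+\sigma_2-1)\le\sigma_1$, with strict inequality when $x_1=x_2=0$. Hence $\mathbb E\sigma_1>0$ for both parities.

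Let $h^\omega(e)=\mathbb E\operatorname{sgn}(e+\sigma_1-1)$ under parity $\omega\in\{0,1\}$, and let $h=(h^0+h^1)/2$. We have $h^\omega(1)>0$ and $h^\omega(-1)=-1$.

*Removing the dependence on parity.* Take the union of $k$ triangles. Add a level $y$ of price $\frac12$ in factor 2, with the $k$ strata $(y_1^{(i)},y,z_3^-)$. Lemma D.1 applies.

Each arrival of the $i$th new stratum flips the parity $\omega_i$ of the $i$th triangle, whichever arm is chosen. So $(\omega_1,\dots,\omega_k)$ is uniform under every stationary law, and also in the limit $\varepsilon\to0$. Given the parities, $\pi^e$ is the corresponding product law. Thus
$$\nu_e\pi^e(H_e)=\mathbb E\Big[\mathbf 1\{\sigma_y=e\}\frac1k\sum_ih^{\omega_i}(e)\Big]=\nu_eh(e)+O(k^{-1/2}).$$
By (3), $\nu$ is within $O(k^{-1/2})$ of the solution $U$ of (4) for this $h$. Take $k$ large and then $\varepsilon$ small. ∎

### D.3 A vote that opposes the prices

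**Lemma D.4.** There are variables $A_1,A_2,A_3$, available at prices $\alpha_1,\alpha_2,\alpha_3$, such that
$$(\alpha_1+\alpha_2+\alpha_3)\;\mathbb E\operatorname{sgn}(A_1+A_2+A_3)<0 .\tag{5}$$

*Proof.* Suppose no triple satisfies (5). Put $X_\ge=X_++X_0$ and $\rho(X)=2X_+X_\ge$. Direct computation gives
$$\mathbb E\operatorname{sgn}(X+Y-1)=X_+Y_\ge+X_\ge Y_+-1,\qquad\rho(X)-\rho(-X)=2\,\mathbb EX.\tag{6}$$
If $\rho(X)\ge1$, then $X_+\ge\frac12$ and $X_\ge\ge1/\sqrt2$, so $\mathbb EX>0$. We use two gates repeatedly.

| Gate | Inputs | $h(1)$ | $h(0)$ | $h(-1)$ |
|---|---|---|---|---|
| Reflection | $X,\ -1$ | $\mathbb EX$ | $X_+-1$ | $-1$ |
| Doubling | $-X,\ -X'$ | $1-\rho(X)$ | $-(1+X_0)\mathbb EX$ | $\rho(-X)-1$ |

If $X$ has price $\alpha$, their outputs have prices $1-\alpha$ and $2\alpha$. Reflection is allowed when $\mathbb EX>0$. By (6), doubling is allowed when $\mathbb EX\ge0$ and $\rho(X)<1$.

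*Step 1: some $X$ available at price $\frac12$ has $\rho(X)<1$.* Suppose not, and let $X$ be available at price $\frac12$. Such an $X$ exists by Lemma D.3. Its reflection $Y$ also has price $\frac12$.

The identity $\mathbb Eh(Y)=0$ reads $X_+Y_\ge+X_\ge Y_+=1$. The product of these two summands is $\rho(X)\rho(Y)/4\ge\frac14$. So both summands equal $\frac12$ and $\rho(X)=1$. It follows that $Y$ has the law of $X$. By (4), $X_0>0$ and
$$X_+X_\ge=\tfrac12,\qquad2\delta X_-=X_0(1-\delta+\delta X_+).\tag{7}$$
With $a=X_+$, this becomes
$$2\delta\Big(1-\frac1{2a}\Big)=(1-\delta)\Big(\frac1{2a}-a\Big)+\delta\Big(\frac12-a^2\Big).$$
The left side increases in $a$ and the right side decreases. Hence only one law is available at price $\frac12$.

The gate with inputs $1,-1$ gives a variable $S$ at price $0$, with $S_+=S_-=1/(2+2\delta)\ge\frac14$. The gate with inputs $-X,S$ has
$$h(1)=X_-+(1-S_+)X_0>0,\qquad h(0)=-(1-S_+)\mathbb EX,\qquad h(-1)=-X_+-(1-S_+)X_0<0 .$$
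Its output has price $\frac12$, and so has the law of $X$. Comparing (4) with (7) gives
$$1+\delta h(0)=|h(-1)|(1-\delta+\delta X_+)\le X_\ge(1-\delta+\delta X_+)\le1-\delta/2 .$$
On the other hand, $\mathbb EX=X_++X_\ge-1\le X_+X_\ge=\frac12$, so $1+\delta h(0)\ge1-3\delta/8$. This is a contradiction.

*Step 2: some $Z$ available at price $0$ has $Z_0>0$ and $\mathbb EZ>0$.* Take $X$ from Step 1. The triple $(X,1,-1)$ does not satisfy (5), so $\mathbb EX\ge0$. Doubling $X$ gives $Y$ at price $1$, with $Y_0>0$.

The triple $(Y,Y',-1)$ does not satisfy (5), so $\rho(Y)\ge1$ by (6). Hence $0<\mathbb EY<1$. Let $Z$ be the reflection of $Y$, which has price $0$. For this gate, $0<h(1)<1=|h(-1)|$ and $h(0)<0$. So (4) gives $2\delta Z_+>Z_0>2\delta Z_-$.

*Step 3: amplification.* Let $Z$ be any variable available at price $0$ with $Z_0>0$ and $b=\mathbb EZ>0$. With $U$ from Lemma D.3, the triple $(Z,Z',-U)$ has total price $-\frac12$. Therefore
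$$0\ge\mathbb E\operatorname{sgn}(Z+Z'-U)>\mathbb E\operatorname{sgn}(Z+Z'-1)=\rho(Z)-1 .$$
The second inequality is strict because $Z=Z'=U=0$ has positive probability.

We may therefore double $Z$. The output $\tilde Z$ has price $0$ and $\tilde Z_0>0$. Put $\bar\rho=\rho(Z)-b=\rho(-Z)+b$, so that $b\le\bar\rho<1$. Then $h(\pm1)=\pm(1-\bar\rho)-b$ and $h(0)\le-b$. The identity $\mathbb Eh(\tilde Z)=0$ gives $(1-\bar\rho)\mathbb E\tilde Z\ge b$. Hence $\mathbb E\tilde Z>0$ and
$$\frac1{\mathbb E\tilde Z}\le\frac1b-1 .$$
The variable $\tilde Z$ satisfies the hypotheses of this step, so the step can be repeated indefinitely. Each repetition lowers a positive number by at least $1$, which is impossible. ∎

### D.4 Proof of Theorem 3.9

**Three factors.** Take the union of networks that approximate the variables of Lemma D.4, one in each factor. Let $\mathbf s^*$ be the stratum formed by the three corresponding levels, and let $\alpha$ be its total price. If the approximations are close enough, $\alpha\,\pi(\operatorname{sgn}\gamma_{\mathbf s^*})<0$ under every stationary law.

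Add $\mathbf s^*$ at a small positive rate. By Lemma A.2(c), the network stays tame and $\alpha J_{\mathbf s^*}>0$ under every stationary law. All other strata in use have price zero, and free levels have zero velocity. Thus
$$\sum_{z\text{ pinned}}e_z\operatorname{vel}(z)=\sum_v\operatorname{price}(v)\operatorname{vel}(v)=\sum_{\mathbf s}\operatorname{price}(\mathbf s)J_{\mathbf s}=\alpha J_{\mathbf s^*}>0 .$$

Next add all remaining strata, at rates so small that the network stays tame and the left side stays positive. A free level together with two pinned levels of opposite signs forms a stratum that moves this level towards $0$. So $\mathbf 0$ can be reached from every state, and the stationary law is now unique. Let $\Phi>0$ be the sum of the six outward velocities.

Cyclic shifts of the factors and reversal of all signs generate a group of order six, which acts simply transitively on the pinned levels. Let $\mathcal N$ be the union of the six images of our network, on disjoint free levels. It is tame and has a unique stationary law. Every pinned level has outward velocity $\Phi$, and the total flow is zero.

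Increase the rate of $(z_1^-,z_2^-,z_3^-)$ by $\Phi/2$. The frozen chain is unchanged, the total flow becomes $\delta\Phi/2$, and all outward velocities remain at least $\Phi/2$. Lemma A.3 proves part 1.

**Binary factors.** Let $\mathcal N$ have $k$ free levels. For each free level $y$, create a factor $\{y,\hat y\}$, where $\hat y$ is pinned and positive. Create $k+3$ further factors, each with one positive and one negative pinned level.

Consider a stratum of $\mathcal N$ with $a$ free levels and with pinned signs summing to $t$. Replace it by the strata that

- contain the same $a$ free levels,
- contain $\hat y$ for each of the other $k-a$ free levels $y$, and
- have signs summing to $t-(k-a)$ in the further factors.

Such strata exist because $|t|\le3-a$ and $t\equiv3-a\pmod2$. Divide the old rate equally among them.

The pinned signs of each new stratum still sum to $t$. So the frozen chain is the same, the total flow is still zero, and the outward velocities still sum to $6\Phi$. The two velocities in each factor add up to the total flow. Hence each $\hat y$ has velocity zero, and by symmetry each level of the further factors has outward velocity $3\Phi/(k+3)$.

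Finally, add at a small rate the stratum made of all the levels $\hat y$ and all the negative pinned levels. Its score is $-3$, so its flow is positive. The total flow and all outward velocities are now positive, and Lemma A.3 proves part 2. In both parts, that lemma supplies an open set of laws $\mu$. ∎

**Remark D.5 (Deterministic minimization).** The linear growth in part 1 also occurs with positive probability when $p=1$. The proof used $p<1$ only in Lemma A.3, to reach a state with balanced free levels and large pinned imbalances of the right signs. Every factor of $\mathcal N$ has at least two free levels, so repeating the cycle of Remark 3.10 and its mirror image reaches such a state.
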